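\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\essinf}{essinf}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Existence of Dynamic User Equilibrium with Elastic Demands, Discontinuous Path Delays and Heterogeneous Travelers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies the existence of {\it dynamic user equilibrium with elastic demand} (E-DUE) when travelers choose both route and departure time. We prove an existence theorem in which the path delay operator may be discontinuous and may take infinite values. It yields exact equilibria on arbitrary point-queue networks with on-and-off traffic signals, road closures and priority merges. Travelers may belong to a continuum of types, and no bound is imposed on departure rates. The usual slope condition on the arrival penalty is replaced by an integrability condition. For identical travelers and each $1\leq r\leq\infty$, this condition is necessary and sufficient for equilibria with departure rates in $L^r$ to exist on all admissible networks. We also show that a condition at the start of the time horizon cannot be omitted, and that norm continuity of the delay operator does not suffice for existence.

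\medskip

\noindent \textbf{Keywords:} \textit{dynamic user equilibrium; elastic demand; discontinuous delay operator; traffic signals; heterogeneous travelers; existence}
\end{abstract}

\section{Introduction}

The subject of this paper is the elastic demand version of the {\it dynamic user equilibrium} (DUE) of \cite{Friesz1993}. In this model each potential traveler decides whether to travel, along which path, and at what time. Our point of departure is the existence theorem of \citet[Theorem 5.6]{HFY}, which we correct and then extend to a larger class of networks and travelers.

\subsection{Introductory remarks on the existence problem}

Besides a continuous inverse demand function, that theorem has three hypotheses:
\begin{enumerate}
\item the slope of the arrival penalty is bounded below by a constant $\Delta>-1$, called {\bf (A1)};
\item paths obey the {\it first-in-first-out} (FIFO) rule and links have finite exit capacities, called {\bf (A2)}; and
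\item the effective delay operator is continuous.
\end{enumerate}

Item 3 is used in the sense that weakly convergent departure rates produce strongly convergent delays. A single traffic signal violates it, because an arbitrarily small increase in a queue can cost everyone behind that queue a whole red phase. Item 1 excludes populations in which the unit cost of early arrival comes arbitrarily close to the unit cost of travel time. We relax both items.

\subsection{Some history of existence results for DUE}

\cite{ZM} prove existence for route choice with bounded departure rates, and \cite{CCL} treat route choice in networks of the point queues of \cite{Vickrey}. With departure time choice, \cite{existence} and \cite{BH2013} derive bounds on departure rates from slope conditions on the cost functions. The elastic demand theorem of \citet[Theorem 4.5]{HFSL} rests on hypotheses of the kind listed above. \citet[Theorem 3.5]{GH} assume weak-to-strong continuity and prescribed bounds on departure rates.

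\cite{MW} allow a continuum of traveler types with very general utilities. Their equilibria are measures, which need not have densities. They require link travel times that are continuous in time and depend continuously on the inflow measure. Our utilities are more special than theirs, but our delays may be discontinuous and our equilibria have densities.

For on-and-off signals, \cite{HGPFY} identify the discontinuity of travel times as an obstacle to DUE, to be avoided either by averaging the signal or by giving drivers a tolerance. Equilibria with tolerance are analyzed by \cite{HSF}. That paper also observes, using an example of \cite{BH2011}, that square-integrable equilibria can fail to exist without {\bf (A1)}. We know of no earlier existence theorem for exact route-and-departure-time equilibria on general networks with red phases.

\subsection{Main results}

Theorem \ref{thmmain} establishes existence with the following improvements.
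\begin{itemize}
\item[(i)] Delays need to converge only at almost every departure time that is actually used. Elsewhere upper semicontinuity is enough. Every point-queue network with signals has this property, for a natural rule at the end of a green phase (Theorem \ref{thmsignal}).
\item[(ii)] Assumption {\bf (A1)} is replaced by an integrability condition that permits unbounded equilibrium departure rates. For identical travelers the new condition is necessary as well as sufficient (Theorem \ref{thmsharp}).
\item[(iii)] Arrival penalties and willingness to pay may vary over a continuum of types. Inverse demand may be non-separable, non-monotone and non-invertible.
\end{itemize}
In the setting of \cite{HFY} we also remove the upper bound on demand assumed in their proof (Corollary \ref{corclassic}).

We add one hypothesis: departing at the very first instant must not be strictly better than both staying at home and departing substantially later. Some such hypothesis is unavoidable, since Theorem 5.6 of \cite{HFY} is false as stated (Example \ref{exboundary}).

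The proof first caps the departure rates and solves the capped problem with the minimax inequality of \cite{Fan}. Solving a capped problem is a familiar device; see \cite{GH}. Our main observation is that a cap which holds travelers back at some time must do so at all earlier times, whether or not delays are continuous. A pointwise estimate on equilibrium departure rates then supplies the compactness needed for (ii) and (iii).

\subsection{Organization}
Section \ref{secbackground} sets up the model. Section \ref{secexistence} states and proves the existence theorem, and Section \ref{secsignal} applies it to signalized networks. Section \ref{secsharp} examines the necessity of the assumptions. Three lemmas are proved in the Appendix.

\section{Notation and essential background}\label{secbackground}

Departures take place in $J=[t_0,\,t_f]$. The set $\cW$ of origin-destination pairs is finite. Each $w\in\cW$ has a finite nonempty set of paths $\cP_w$, and $\cP$ is the disjoint union of these sets.

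Fix $1\leq r\leq\infty$ and let $L^r_+$ be the nonnegative cone of $\big(L^r(J)\big)^{|\cP|}$. We write $h^n\rightharpoonup h$ for weak convergence in this space, or weak* convergence if $r=\infty$. The Lebesgue measure of a set $B$ is $|B|$. A vector of departure rates $h\in L^r_+$ determines the demands
$$
Q_w~=~\sum_{p\in\cP_w}\int_J h_p(t)\,dt,\qquad Q~=~(Q_w:~w\in\cW)
$$
The network loading model provides a delay $D_p(t,h)\in[0,\infty]$ for every $p\in\cP$, $t\in J$ and $h\in L^r_+$. The corresponding arrival time is $\tau_p(t,h)\doteq t+D_p(t,h)$.

\subsection{Review of E-DUE with identical travelers}

Let $f\geq 0$ be the continuous penalty for arriving at a given clock time; the desired arrival time is absorbed into $f$. The effective delay is $\Psi_p(t,h)=D_p(t,h)+f(\tau_p(t,h))$, and it is infinite if the delay is infinite. Let $\Theta_w(Q)\geq0$ be continuous inverse demand functions.

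\begin{definition}\label{defclassic} {\bf (E-DUE with identical travelers)} A vector $h\in L^r_+$ is an E-DUE if, for all $w\in\cW$, all $p\in\cP_w$ and almost all $t\in J$,
$$
\Psi_p(t,h)~\geq~\Theta_w(Q),\qquad\qquad h_p(t)>0~\Longrightarrow~\Psi_p(t,h)~=~\Theta_w(Q)
$$
\end{definition}

For $r=2$ and square-integrable $\Psi$, this is the definition of \cite{HFY}. It is the complementarity form of their variational inequality
$$
\sum_{w\in\cW}\sum_{p\in\cP_w}\int_J\big(\Psi_p(t,h)-\Theta_w(Q)\big)\big(y_p(t)-h_p(t)\big)\,dt~\geq~0\qquad\forall y\in L^2_+
$$

\subsection{E-DUE with heterogeneous travelers}

The potential travelers of pair $w$ have types in a compact metric space $Z_w$. Let $Z$ be the disjoint union of these spaces, and write $\cP(\theta)=\cP_w$ for $\theta\in Z_w$. The population is a finite Borel measure $m$ on $Z$ with $m(Z_w)>0$ for all $w$.

Type $\theta$ has an arrival penalty $f(\theta,s)\geq0$ and a willingness to pay $\Theta(\theta,Q)\geq0$. Both are jointly continuous and are measured in units of that type's travel time. Put $g(\theta,s)\doteq s+f(\theta,s)$ and $g(\theta,\infty)\doteq\infty$. Since $g(\theta,s)\geq s$, this extension is continuous. The effective delay is
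\begin{equation}\label{cost}
\Psi_p(\theta,t,h)~\doteq~g\big(\theta,\tau_p(t,h)\big)-t~\geq~D_p(t,h)
\end{equation}

We describe choices by distributions, following \cite{MasColell} and \cite{MW}. An {\it assignment} $\pi$ consists of a measure $\pi_0$ on $Z$, for those who stay at home, and a measure $\pi_p$ on $Z_w\times J$ for each $w$ and $p\in\cP_w$. We require that $\pi_0$ and the type marginals of the $\pi_p$ sum to $m$, and that the time marginal of $\pi_p$ is $h_p(t)\,dt$ for some $h\in L^r_+$. The least cost available to type $\theta$ is
\begin{equation}\label{vdef}
v(\theta)~\doteq~\min\Big\{\Theta(\theta,Q),~\min_{p\in\cP(\theta)}\essinf_{t\in J}\Psi_p(\theta,t,h)\Big\}
\end{equation}

\begin{definition}\label{defhetero} {\bf (E-DUE with heterogeneous travelers)} An assignment $\pi$ is an E-DUE if
\begin{equation}\label{equil}
\Psi_p(\theta,t,h)=v(\theta)\quad\pi_p\hbox{-a.e. for all }p\in\cP,\qquad\qquad\Theta(\theta,Q)=v(\theta)\quad\pi_0\hbox{-a.e.}
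\end{equation}
\end{definition}

In this paper $\tau_p(\cdot,h)$ is always nondecreasing. As a map into $[t_0,\infty]$ it is therefore continuous outside a countable set. The essential infimum in \eqref{vdef} equals the infimum over the continuity points, so $v$ is upper semicontinuous and
\begin{equation}\label{contpt}
\Psi_p(\theta,t,h)~\geq~v(\theta)\qquad\hbox{whenever $p\in\cP(\theta)$ and $\tau_p(\cdot,h)$ is continuous at $t$}
\end{equation}
Consequently it suffices to verify \eqref{equil} with ``$\leq$'' in place of ``$=$''.

Finally, let $\overline\Theta$ be the maximum of $\Theta(\theta,Q)$ over $\theta\in Z$ and $Q\in\prod_w[0,m(Z_w)]$, and put $S\doteq t_f+\overline\Theta$. By \eqref{cost}, a trip that costs at most $\overline\Theta$ ends by time $S$.

\section{Existence of E-DUE without continuity of the delay operator}\label{secexistence}

Our topological tool is the following inequality.

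\begin{theorem}\label{thmfan} \citep{Fan} Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\phi:X\times X\to\Re$ be lower semicontinuous in its first argument and concave in its second, with $\phi(x,x)\leq0$ for all $x\in X$. Then there is $x^*\in X$ such that $\phi(x^*,y)\leq0$ for all $y\in X$.
\end{theorem}

We also use Helly's theorem, by which a sequence of nondecreasing maps $J\to[t_0,\infty]$ has a pointwise convergent subsequence. There are four assumptions.\\

\noindent{\bf (H1).} There are Borel functions $a:Z\to(0,\infty]$, finite $m$-a.e., and $b:[t_0,\infty)\to[0,\infty]$, finite a.e., such that
$$
g(\theta,s_2)-g(\theta,s_1)~\geq~\int_{s_1}^{s_2}{ds\over a(\theta)+b(s)}\qquad\forall\theta\in Z,\quad\forall\, t_0\leq s_1<s_2<\infty
$$
If $1<r<\infty$, then $a^{r-1}$ is $m$-integrable and $b^{r-1}$ is locally integrable. If $r=\infty$, then $a$ is bounded and $b$ is locally bounded.\\

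\noindent{\bf (H2).} There are constants $0<M_p<\infty$ such that, for all $p\in\cP$ and $h\in L^r_+$,
$$
\tau_p(t_2,h)~\geq~\tau_p(t_1,h)+{1\over M_p}\int_{t_1}^{t_2}h_p(t)\,dt\qquad\forall\, t_0\leq t_1<t_2\leq t_f
$$

\noindent{\bf (H3).} If $h^n\rightharpoonup h$ in $L^r_+$, then for every $p\in\cP$,
\begin{itemize}
\item[(i)] $\limsup_n\tau_p(t,h^n)\leq\tau_p(t,h)$ for almost all $t\in J$;
\item[(ii)] $\liminf_n\tau_p(t,h^n)\geq\tau_p(t,h)$ for almost all $t$ such that $h_p(t)>0$.
\end{itemize}

\noindent{\bf (H4).} There is $\bar t\in(t_0,t_f]$ such that, for all $\theta\in Z$, all $p\in\cP(\theta)$ and all $h\in L^r_+$ with $Q_w\leq m(Z_w)$ for every $w$,
$$
\Psi_p(\theta,t_0,h)~\geq~\min\Big\{\Theta(\theta,Q),~\inf\big\{\Psi_q(\theta,t,h):~q\in\cP(\theta),~\bar t\leq t\leq t_f\big\}\Big\}
$$

\begin{remark}\label{remassume}
Assumption {\bf (A1)} is the case $a=1/(1+\Delta)$, $b=0$ of {\bf (H1)}. A population in which the marginal cost $\beta(\theta)$ of early arrival is uniformly distributed on $[0,1]$ violates {\bf (A1)}. It satisfies {\bf (H1)} for every $r<2$, with $a=1/(1-\beta)$ and $b=0$.

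Assumption {\bf (H2)} is the inequality that \citet[Lemma 7.2]{HFY} deduce from {\bf (A2)}.

For identical travelers satisfying {\bf (H1)}, weak-to-strong continuity of $\Psi$ implies {\bf (H3)}. Indeed, the monotone functions $g(\tau_p(\cdot,h^n))$ then converge in $L^2$, hence almost everywhere, and $g$ has a continuous inverse. Under {\bf (A1)} one may take $r=\infty$, so that only uniformly bounded sequences need to be tested.

Assumption {\bf (H4)} holds whenever the horizon starts early enough that $f(\theta,t_0)\geq\overline\Theta$ for all $\theta$. This is because $g(\theta,\cdot)$ is nondecreasing, so $\Psi_p(\theta,t_0,h)\geq g(\theta,t_0)-t_0=f(\theta,t_0)$.
\end{remark}

\begin{theorem}\label{thmmain} {\bf (Existence of E-DUE)} Let $1\leq r\leq\infty$ and assume {\bf (H1)}--{\bf (H4)}. Then there is an E-DUE in the sense of Definition \ref{defhetero}, with departure rates $h\in L^r_+$. Moreover, every E-DUE satisfies
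\begin{equation}\label{bound}
h_p(t)~\leq~M_p\Big(a(\theta)+b\big(\tau_p(t,h)\big)\Big)\qquad\pi_p\hbox{-a.e.},\quad\forall p\in\cP
\end{equation}
\end{theorem}

\begin{proof}
Put $\Gamma\doteq(S-t_0)/(\bar t-t_0)$. For $\varepsilon\geq0$ define the modified cost
\begin{equation}\label{modified}
\Psi^\varepsilon_p(\theta,t,h)~\doteq~\Psi_p(\theta,t,h)+\varepsilon\big[\tau_p(t,h)-t_0+\Gamma(t_f-t)\big]
\end{equation}
with the value $\infty$ if $\tau_p(t,h)=\infty$. The bracket is nonnegative. Estimate \eqref{bound} is the case $\varepsilon=0$ of Lemma \ref{lembound}. We prove existence in five parts.

\medskip
\noindent{\bf Part 1.} {\it The modified costs satisfy} {\bf (H4)}. This is clear if $\Psi_p(\theta,t_0,h)\geq\Theta(\theta,Q)$. Otherwise the infimum in {\bf (H4)} is at most $\Psi_p(\theta,t_0,h)<\overline\Theta$. Along a minimizing sequence of pairs $(q,t)$ we eventually have $\tau_q(t,h)\leq S$, so the bracket in \eqref{modified} is at most
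$$
S-t_0+\Gamma(t_f-\bar t)~=~\Gamma(t_f-t_0)
$$
At $(p,t_0)$ the bracket is at least $\Gamma(t_f-t_0)$. Hence the infimum of the modified costs is at most $\Psi^\varepsilon_p(\theta,t_0,h)$.

\medskip
\noindent{\bf Part 2.} {\it Finite populations.} For each $w$, draw independent types $\theta_{w,1},\theta_{w,2},\ldots$ from the normalized restriction of $m$ to $Z_w$. Let $m^n$ place mass $m(Z_w)/n$ at each $\theta_{w,i}$ with $i\leq n$. Almost surely $a$ is finite at every sample point. By the strong law of large numbers, the following also hold almost surely:
\begin{itemize}
\item $m^n\to m$ weakly, as one sees by testing on a countable dense subset of $C(Z)$;
\item $m^n\{a>j\}\to m\{a>j\}$ for every integer $j$;
\item $\int a^{r-1}dm^n\to\int a^{r-1}dm$, if $1<r<\infty$.
\end{itemize}
Fix a realization with all these properties. The second property and the finiteness of $a$ give
\begin{equation}\label{tight}
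\lim_{j\to\infty}~\sup_n~m^n\{a>j\}~=~0
\end{equation}

\noindent{\bf Part 3.} {\it An exact equilibrium for the population $m^n$ and the costs $\Psi^{1/n}$.} Let $\varepsilon=1/n$. Apply Lemma \ref{lemcap} with one class for each atom $\theta_k$ of $m^n$, with $\Theta_k=\Theta(\theta_k,\cdot)$, and with
$$
G_k(s)=g(\theta_k,s)+\varepsilon(s-t_0+\Gamma t_f),\qquad\kappa=1+\varepsilon\Gamma,\qquad\delta=\varepsilon
$$
The costs in that lemma are then $\Psi^\varepsilon_p(\theta_k,t,h)$. Choose the caps $N_p\geq\kappa M_p/\delta$ so large that $N_p(\bar t-t_0)>m(Z)$. We obtain class flows $x_{k,p}$, total flows $h^n$ with demands $Q^n$, and numbers $v_k\leq\Theta(\theta_k,Q^n)$.

Suppose that $\Psi^\varepsilon_q(\theta_k,t,h^n)<v_k$ for some $q\in\cP(\theta_k)$ and $t\geq\bar t$. By parts (b) and (c) of the lemma, $x_{k,q}=N_q$ a.e. on $[t_0,\bar t]$. This flow would exceed the whole population, which is impossible.

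Part 1 therefore gives $\Psi^\varepsilon_p(\theta_k,t_0,h^n)\geq v_k$ for all $p\in\cP(\theta_k)$. By part (c) of the lemma, $\Psi^\varepsilon_p(\theta_k,\cdot,h^n)\geq v_k$ on all of $J$. Thus $v_k\leq v^n(\theta_k)$, where $v^n$ is the least cost \eqref{vdef} for $\Psi^{1/n}$ and $h^n$. By parts (a) and (b), almost every member of class $k$ pays at most $v_k$, whether traveling or not. Hence the $x_{k,p}$ define an E-DUE $\pi^n$ for $m^n$ and $\Psi^{1/n}$.

\medskip
\noindent{\bf Part 4.} {\it Compactness.} Let $K\doteq2(1+\Gamma)\max_pM_p$. By Lemma \ref{lembound}(b),
$$
h^n_p(t)~\leq~K\max\big\{a(\theta),~b(\tau_p(t,h^n))\big\}\qquad\pi^n_p\hbox{-a.e.}
$$
Under $\pi^n_p$, the distribution of $\theta$ is dominated by $m^n$. By Lemma \ref{lembound}(a), the distribution of $\tau_p(t,h^n)$ is dominated by $M_p$ times Lebesgue measure on $[t_0,S]$. Therefore
$$
\int_{\{h^n_p>Kj\}}h^n_p\,dt~\leq~m^n\{a>j\}+M_p\,\big|\{s\in[t_0,S]:~b(s)>j\}\big|
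$$
By \eqref{tight}, the $h^n$ are uniformly integrable. If $1<r<\infty$, we also have the uniform bound
$$
\int_J(h^n_p)^r\,dt~=~\int (h^n_p)^{r-1}\,d\pi^n_p~\leq~K^{r-1}\left(\int_Za^{r-1}\,dm^n+M_p\int_{t_0}^Sb^{r-1}\,ds\right)
$$
If $r=\infty$, the $h^n$ are uniformly bounded. In every case a subsequence satisfies $h^n\rightharpoonup h\in L^r_+$; for $r=1$ this is the Dunford--Pettis theorem. In particular $Q^n\to Q$.

Since $Z$ and $J$ are compact, we may also assume that $\pi^n_0\to\pi_0$ and $\pi^n_p\to\pi_p$ weakly. Marginals pass to the limit, so $\pi$ is an assignment for $m$ with departure rates $h$. By Helly's theorem we may further assume that $\tau_p(\cdot,h^n)\to\sigma_p$ pointwise, with $\sigma_p$ nondecreasing. Assumption {\bf (H3)} gives
\begin{equation}\label{sigma}
\sigma_p\leq\tau_p(\cdot,h)\quad\hbox{a.e. on }J,\qquad\qquad\sigma_p=\tau_p(\cdot,h)\quad\hbox{a.e. on }\{h_p>0\}
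\end{equation}

\noindent{\bf Part 5.} {\it The limit is an E-DUE.} We first show that
\begin{equation}\label{vusc}
\theta_n\to\theta\quad\Longrightarrow\quad\limsup_n v^n(\theta_n)~\leq~v(\theta)
\end{equation}
For large $n$ we have $\cP(\theta_n)=\cP(\theta)$. Also $v^n(\theta_n)\leq\Theta(\theta_n,Q^n)\to\Theta(\theta,Q)$. Now let $q\in\cP(\theta)$. Almost every $t$ is a continuity point of all the functions $\tau_q(\cdot,h^n)$ and satisfies $\sigma_q(t)\leq\tau_q(t,h)$. For such $t$, inequality \eqref{contpt}, which holds equally for the modified costs, gives
$$
v^n(\theta_n)~\leq~\Psi^{1/n}_q(\theta_n,t,h^n)~\longrightarrow~g\big(\theta,\sigma_q(t)\big)-t~\leq~\Psi_q(\theta,t,h)
$$
This proves \eqref{vusc}.

The time marginal of $\pi_p$ is $h_p\,dt$. By \eqref{sigma}, $\pi_p$-almost every $(\theta,t)$ therefore has the following properties: it lies in the support of $\pi_p$, the time $t$ is an interior continuity point of $\sigma_p$, and $\sigma_p(t)=\tau_p(t,h)$. Fix such a point. Each of its neighborhoods has positive $\pi^n_p$-measure for all large $n$. We can thus choose $(\theta_n,t_n)\to(\theta,t)$ with $\Psi^{1/n}_p(\theta_n,t_n,h^n)=v^n(\theta_n)$.

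For small $\eta>0$ and large $n$, the number $\tau_p(t_n,h^n)$ lies between $\tau_p(t-\eta,h^n)$ and $\tau_p(t+\eta,h^n)$. It follows that $\tau_p(t_n,h^n)\to\sigma_p(t)=\tau_p(t,h)$. Hence
$$
\Psi_p(\theta,t,h)~=~\lim_n\Psi_p(\theta_n,t_n,h^n)~\leq~\limsup_nv^n(\theta_n)~\leq~v(\theta)
$$
Likewise, each $\theta$ in the support of $\pi_0$ is a limit of types $\theta_n$ with $\Theta(\theta_n,Q^n)=v^n(\theta_n)$. Then $\Theta(\theta,Q)\leq v(\theta)$ by \eqref{vusc}. This establishes \eqref{equil}.
\end{proof}

We now return to identical travelers, for whom potential demand is unlimited.

\begin{corollary}\label{corclassic}
In the setting of Definition \ref{defclassic}, assume {\bf (H2)}, {\bf (H3)}, and {\bf (H4)} for all $h\in L^r_+$. An E-DUE exists in each of the following cases:
\begin{itemize}
\item[(a)] {\bf (A1)} holds. The equilibrium then satisfies $h_p\leq M_p/(1+\Delta)$ a.e.
\item[(b)] {\bf (H1)} holds and $\Theta$ is bounded.
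\end{itemize}
\end{corollary}

\begin{proof}
Let each $Z_w$ be a single point. Give it mass greater than $\sum_{p\in\cP_w}M_p(t_f-t_0)/(1+\Delta)$ in case (a), and greater than $\sum_{p\in\cP_w}M_p(t_f-t_0+\sup\Theta)$ in case (b). Theorem \ref{thmmain} provides an equilibrium. It has $Q_w<m(Z_w)$, by \eqref{bound} in case (a) and by Lemma \ref{lembound}(a) in case (b). So $\pi_0(Z_w)>0$, and the least cost for pair $w$ equals $\Theta_w(Q)$. Now \eqref{vdef} and \eqref{equil} give Definition \ref{defclassic}.
\end{proof}

\section{Existence of E-DUE on signalized networks}\label{secsignal}

\subsection{The network loading model}

Consider any finite network, in which each path is a sequence of distinct links. Link $e$ has a free flow time $T_e>0$, followed by a point queue. Let $U_{e,p}(s)$ be the number of vehicles of path $p$ that have entered $e$ by time $s$. All counts vanish for $s\leq t_0$. The cumulative arrivals at the queue are
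$$
V_{e,p}(s)~=~U_{e,p}(s-T_e),\qquad V_e~=~\sum_{p\ni e}V_{e,p}
$$

The capacity offered by the exit of $e$ during $[t_0,s]$ is $C_e(s)$. We assume that $C_e$ is nondecreasing and $M_e$-Lipschitz, with $C_e(t_0)=0$. For a fixed-time signal, $C_e(s)$ is $M_e$ times the elapsed green time. We also allow $C_e$ to respond to traffic. In that case, for each $s$, its restriction to $[t_0,s]$ must be a continuous function, in the uniform norm, of the restrictions of all the $V_{e',p}$ to $[t_0,s]$.

The unused capacity and the cumulative exits are given by the usual point-queue formulas
$$
R_e(s)~=~\max_{t_0\leq u\leq s}\big(C_e(u)-V_e(u)\big),\qquad W_e~=~C_e-R_e
$$
For example, $C_e=C_{e'}-W_{e'}$ describes a minor road $e$ that receives only the capacity left by a major road $e'$. The FIFO rule reads
\begin{equation}\label{fifo}
W_{e,p}(s)~=~V_{e,p}(u)\qquad\hbox{whenever}\qquad W_e(s)~=~V_e(u)
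\end{equation}
On the first link of $p$, the entry count is $H_p(s)\doteq\int_{t_0}^{\min\{s,t_f\}}h_p\,dt$. On each later link it is the exit count of $p$ from the preceding link.

A driver who enters $e$ at time $t$ joins the queue at time $u=t+T_e$, and leaves as soon as the capacity offered since $u$ exceeds the queue ahead. In formulas,
\begin{equation}\label{exit}
\tau_e(t)=\inf\big\{s:~C_e(s)>\ell_e(t+T_e)\big\},\qquad\ell_e\doteq C_e+(V_e-W_e)=V_e+R_e
\end{equation}
with $\inf\emptyset=\infty$ and $\tau_e(\infty)=\infty$. Thus a driver must wait for the next green phase if the queue ahead uses up the present one exactly. The path arrival time $\tau_p(\cdot,h)$ is the composition of the $\tau_e$ along $p$. Constant capacities give the Vickrey model.

\subsection{Existence result}

\begin{theorem}\label{thmsignal} {\bf (E-DUE with on-and-off signals)} Consider any network of the above kind, and any population that satisfies {\bf (H1)} and $f(\theta,t_0)\geq\overline\Theta$ for all $\theta$. Then there is an E-DUE with $h\in L^r_+$. It satisfies $\Psi_p(\theta,t,h)\geq v(\theta)$ for every $\theta\in Z$, every $p\in\cP(\theta)$ and every $t\in[t_0,t_f)$.
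\end{theorem}

\begin{proof}
Lemma \ref{lemsignal} gives {\bf (H2)} and {\bf (H3)}, and Remark \ref{remassume} gives {\bf (H4)}. So Theorem \ref{thmmain} applies. The last assertion follows from \eqref{contpt}, because $\tau_p(\cdot,h)$ is right-continuous by Lemma \ref{lemsignal}.
\end{proof}

\begin{example}\label{exsignal}
Take one link with $T_e=M_e=1$, whose signal is green on $[3,4]$ and from time $5$ onward. Let $J=[0,2]$, $f=0$ and $\Theta=3$. Then
$$
\tau(t,h)~=~\begin{cases}3+H(t)&\hbox{if }H(t)<1\\4+H(t)&\hbox{if }H(t)\geq1\end{cases}
$$
Let $h$ equal a constant $c$ on $[0,1]$ and vanish afterward. As $c$ crosses $1$, the delay jumps on all of $[1,2]$. The delay operator is therefore not even norm continuous, however ties are resolved. Nevertheless $c=1$ is an E-DUE in the sense of Definition \ref{defclassic}: it gives $\Psi=3$ on $[0,1)$ and $\Psi=5-t\geq3$ on $[1,2]$.

Now resolve ties the other way, so that $\tau=4$ when $H(t)=1$. All our assumptions except {\bf (H3)}(i) still hold, but there is no E-DUE. Indeed, $H(t)>1$ implies $\Psi(t,h)>3$, so an equilibrium must have $H\leq1$. Then $\Psi(t,h)\leq4-t<3$ for all $t>1$, a contradiction.
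\end{example}

\begin{remark}
As in \cite{Friesz1993}, our travelers take delays as given. When delays are discontinuous, this differs from stability against joint deviations by small groups in the sense of \cite{BS}. We make no claim about that notion.
\end{remark}

\section{Necessity of the assumptions}\label{secsharp}

Throughout this section travelers are identical, $g(s)=s+f(s)$, and E-DUE refers to Definition \ref{defclassic}.

\subsection{The arrival penalty}

\begin{theorem}\label{thmsharp} {\bf (Exact condition on the penalty)} Let $1\leq r\leq\infty$. Let $f:\Re\to\Re_+$ be continuous, with $f(s)\to\infty$ as $s\to-\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] The function $g$ is strictly increasing, and its inverse is locally absolutely continuous with derivative locally in $L^r$.
\item[(b)] An E-DUE $h\in L^r_+$ exists for every horizon, every delay operator satisfying {\bf (H2)} and {\bf (H3)}, and every continuous $\Theta$ with $\sup\Theta\leq f(t_0)$.
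\end{itemize}
If (a) fails, then (b) already fails for a single Vickrey bottleneck.
\end{theorem}

\begin{proof}
(i)[\emph{Sufficiency}] Let $\gamma=g^{-1}$. Choose a finite nonnegative Borel version of $\gamma'$, locally bounded if $r=\infty$. Put $a=1$ and $b=\gamma'\circ g$. The substitution $s=\gamma(y)$ gives
$$
\int_{s_1}^{s_2}{ds\over1+b(s)}~=~\int_{g(s_1)}^{g(s_2)}{\gamma'(y)\over1+\gamma'(y)}\,dy~\leq~g(s_2)-g(s_1)
$$
For $1<r<\infty$ it also gives $\int_{s_1}^{s_2}b^{r-1}ds=\int_{g(s_1)}^{g(s_2)}(\gamma')^r\,dy<\infty$. Thus {\bf (H1)} holds. Assumption {\bf (H4)} holds as in Remark \ref{remassume}, and Corollary \ref{corclassic}(b) applies.

(ii)[\emph{Necessity}] Consider one link with free flow time $T$ and constant capacity $M$. It satisfies {\bf (H2)} and {\bf (H3)} by Lemma \ref{lemsignal}. Fix $s_1<s_2$, and let $\Theta$ be a constant $v>T+\max_{[s_1,s_2]}f$. Choose $J\supset[s_1-T,\,s_2-T]$ with $f(t_0)\geq v$, and let $h\in L^r_+$ be an E-DUE.

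By \eqref{exit}, $\tau(t)=t+T+(V-W)(t+T)/M$ is continuous, so $\Psi\geq v$ on all of $J$. The queue $V-W$ is positive at every $s\in[s_1,s_2]$, since otherwise $\Psi(s-T,h)=T+f(s)<v$. Hence $R$ is constant on $[s_1,s_2]$, and $W$ has slope $M$ there.

By identity \eqref{count} of the Appendix, $W(\tau(t))=H(t)$. Thus $dW$ is the image of $h\,dt$ under $\tau$. The compact set $E=\{t\in J:\Psi(t,h)=v\}$ carries $h\,dt$. So the compact set $\tau(E)$ carries $dW$, and must contain $[s_1,s_2]$. If $s=\tau(t)$ with $t\in E$, then $t=g(s)-v$. We conclude that
$$
H\big(g(s)-v\big)~=~W(s_1)+M(s-s_1)\qquad\forall s\in[s_1,s_2]
$$
Since $H$ is nondecreasing, $g$ is strictly increasing on $[s_1,s_2]$. Moreover,
$$
g^{-1}(y)~=~s_1+{H(y-v)-W(s_1)\over M}\qquad\forall y\in[g(s_1),g(s_2)]
$$
This function is absolutely continuous, with derivative $h(y-v)/M$ in $L^r$. As $s_1<s_2$ were arbitrary, (a) follows.
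\end{proof}

\begin{remark}
Suppose that $g'(s)=|s-s_0|^\alpha$ near a point $s_0$, with $\alpha>0$, and that $g'$ is continuous and positive elsewhere. Then {\bf (A1)} fails. Statement (b) nevertheless holds for $r=1$, and it holds for $r=2$ exactly when $\alpha<1$.

The proof also recovers the classical bottleneck formula $h(t)=M\,(g^{-1})'(t+v)$. Hence the bound $M_p/(1+\Delta)$ in Corollary \ref{corclassic} is attained. Bounds of this form appear in \cite{BH2013} and \cite{existence} for particular loading models; the proof in \cite{HFY} gives $3\max_eM_e/(1+\Delta)$.
\end{remark}

\subsection{The time horizon and the notion of continuity}

Each of the next two examples satisfies the stated hypotheses of \citet[Theorem 5.6]{HFY}, with continuity understood in the norm topology, and has no equilibrium. The operator in the first example is weak-to-strong continuous as well.

\begin{example}\label{exboundary} {\bf (Assumption (H4) cannot be omitted)} Take a Vickrey bottleneck with $T=M=1$. Let $t_0=0$, $t_f>1$ and $f(s)=|s-1|/2$, and let $\Theta$ be any positive continuous function with $\Theta(0)>1$. Assumptions {\bf (A1)}, {\bf (H2)} and {\bf (H3)} hold.

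For every $h$, the function $\Psi(\cdot,h)$ is continuous, with $\Psi(0,h)=1$ and $\Psi(t,h)\geq1+t/2$. An equilibrium must therefore have $\Theta(Q)\leq1$. This forces $h=0$ and $Q=0$, contradicting $\Theta(0)>1$. The gap in \cite{HFY} is in Lemma 7.2, whose proof does not cover the first subinterval.
\end{example}

\begin{example} {\bf (Norm continuity cannot replace (H3))} \cite{LS} prove that a convex subset of a normed space that is not totally bounded admits a Lipschitz self-map with no fixed point. Let $\Phi$ be such a map of $B=\{y\in L^2[0,1]:0\leq y\leq1\}$. Take one path, $J=[0,1]$, $f=0$, $\Theta=2$, and
$$
D(t,h)~=~2+\int_0^t\big(h-y_h\big)\,ds,\qquad y_h~\doteq~\Phi\big(\min\{h,1\}\big)
$$
This operator is positive, and Lipschitz from $L^2_+$ to $C[0,1]$. Since $\partial_t\tau=1+h-y_h\geq h$, it satisfies {\bf (H2)}. Since $\Psi(0,h)=2$, it satisfies {\bf (H4)}.

At an equilibrium, $z\doteq D(\cdot,h)-2$ would satisfy $z(0)=0$, $z\geq0$ and $hz=0$ a.e. Then $(z^2)'=-2y_hz\leq0$ a.e., so $z=0$. Hence $h=y_h\in B$ and $h=\Phi(h)$, a contradiction.
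\end{example}

\section{Conclusion}

Existence of E-DUE does not require a continuous delay operator. Under FIFO and finite capacity, on a horizon that starts early enough, it suffices that delays be upper semicontinuous and converge at the departure times in use. This covers point-queue networks with on-and-off signals and a continuum of traveler types.

For identical travelers we have determined exactly which arrival penalties guarantee equilibria in $L^r$. For heterogeneous travelers we have proved only that {\bf (H1)} is sufficient. We have not verified {\bf (H3)} for kinematic wave models with spillback, and we have not addressed uniqueness or computation.

\section{Appendix}

\begin{lemma}\label{lemcap}
Assume {\bf (H2)} and {\bf (H3)}. Consider finitely many classes $k$, each with a pair $w(k)$, a mass $m_k>0$, a continuous function $\Theta_k(Q)$, and costs
$$
\Psi_{k,p}(t,h)~=~G_k\big(\tau_p(t,h)\big)-\kappa t,\qquad p\in\cP_{w(k)}
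$$
Here $\kappa>0$, $G_k$ is continuous on $[t_0,\infty)$ and $G_k(\infty)=\infty$. Suppose that $G_k(s_2)-G_k(s_1)\geq\delta(s_2-s_1)$ for $s_1<s_2$, where $\delta>0$. Let $N_p\geq\kappa M_p/\delta$.

Then there are numbers $v_k$ and measurable functions $x_{k,p}:J\to[0,N_p]$ with $\sum_p\int_Jx_{k,p}\,dt\leq m_k$ such that, for $h_p=\sum_kx_{k,p}$:
\begin{itemize}
\item[(a)] $v_k\leq\Theta_k(Q)$, with equality if $\sum_p\int_Jx_{k,p}\,dt<m_k$;
\item[(b)] $x_{k,p}=0$ a.e. on $\{\Psi_{k,p}(\cdot,h)>v_k\}$, and $x_{k,p}=N_p$ a.e. on $\{\Psi_{k,p}(\cdot,h)<v_k\}$;
\item[(c)] if $\Psi_{k,p}(t^*,h)<v_k$ for some $t^*\in J$, then $\Psi_{k,p}(t,h)<v_k$ for every $t\in[t_0,t^*]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be the set of all $x=(x_{k,p})$ that satisfy the caps and the mass constraints. It is convex, and it is compact and metrizable in the weak topology of $L^2$. Because $X$ is bounded in $L^\infty$, convergence $x^n\to x$ in $X$ implies $h^n\rightharpoonup h$ in $L^r_+$ and $Q^n\to Q$. Define
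$$
c_{k,p}(t,x)\doteq\min\big\{\Psi_{k,p}(t,h)-\Theta_k(Q),~1\big\},\qquad\phi(x,y)\doteq\sum_{k,p}\int_Jc_{k,p}(t,x)\,(x_{k,p}-y_{k,p})\,dt
$$
The $c_{k,p}$ are uniformly bounded on $J\times X$. The function $\phi$ is affine in $y$, and $\phi(x,x)=0$.

To prove lower semicontinuity in $x$, let $x^n\to x$. Pass to a subsequence along which $\phi(x^n,y)$ tends to its lower limit and each $\tau_p(\cdot,h^n)$ converges pointwise. Then $c_{k,p}(\cdot,x^n)$ converges pointwise and boundedly, hence in $L^2$, to some $\tilde c_{k,p}$. By {\bf (H3)}, $\tilde c_{k,p}\leq c_{k,p}(\cdot,x)$ a.e., with equality a.e. on $\{x_{k,p}>0\}$. Since $y\geq0$,
$$
\lim_n\phi(x^n,y)~=~\sum_{k,p}\int_J\tilde c_{k,p}\,(x_{k,p}-y_{k,p})\,dt~\geq~\phi(x,y)
$$

Theorem \ref{thmfan} now gives $x\in X$ that minimizes the linear functional $y\mapsto\sum_{k,p}\int_Jc_{k,p}(t,x)\,y_{k,p}\,dt$ over $X$. The finitely many mass constraints are strict at $y=0$, so they have Lagrange multipliers $\lambda_k\geq0$. That is, $\lambda_k=0$ if constraint $k$ is slack at $x$, and $x$ minimizes
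$$
\sum_{k,p}\int_J\big(c_{k,p}(t,x)+\lambda_k\big)\,y_{k,p}\,dt
$$
subject only to $0\leq y_{k,p}\leq N_p$. Put $v_k\doteq\Theta_k(Q)-\lambda_k$. Then $c_{k,p}+\lambda_k=\min\{\Psi_{k,p}-v_k,\,1+\lambda_k\}$ has the sign of $\Psi_{k,p}-v_k$. This proves (a) and (b).

For (c), write $\psi=\Psi_{k,p}(\cdot,h)$ and suppose that $\psi(t^*)<v_k$. Then $\tau_p(\cdot,h)$ is finite on $[t_0,t^*]$. Let
$$
t_1~\doteq~\inf\big\{t\in[t_0,t^*]:~\psi<v_k\hbox{ on }[t,t^*]\big\}
$$
By (b), $h_p\geq N_p$ a.e. on $(t_1,t^*)$. For every $t\in[t_0,t_1]$, assumption {\bf (H2)} therefore gives
$$
\psi(t^*)-\psi(t)~\geq~{\delta\over M_p}\,N_p\,(t^*-t_1)-\kappa(t^*-t)~\geq~-\kappa(t_1-t)
$$
In particular $\psi(t_1)\leq\psi(t^*)<v_k$. If $t_1>t_0$, the same inequality gives $\psi<v_k$ on a left neighborhood of $t_1$, contradicting the definition of $t_1$. Hence $t_1=t_0$, which proves (c).
\end{proof}

\begin{lemma}\label{lembound}
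Assume {\bf (H1)} and {\bf (H2)}. Let $\varepsilon\geq0$, and let $m'$ be a population with $m'(Z_w)=m(Z_w)$ for all $w$. Let $\pi$ be an E-DUE for $m'$ and the costs \eqref{modified}. Then for every $p\in\cP$:
\begin{itemize}
\item[(a)] $\pi_p\{\tau_p(t,h)\in B\}\leq M_p\,\big|B\cap[t_0,S]\big|$ for every Borel set $B\subset[t_0,\infty]$;
\item[(b)] $h_p(t)\leq(1+\varepsilon\Gamma)\,M_p\big(a(\theta)+b(\tau_p(t,h))\big)$ for $\pi_p$-almost every $(\theta,t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\tau=\tau_p(\cdot,h)$. Almost every traveler has $D_p\leq\Psi^\varepsilon_p\leq\overline\Theta$, so $\tau(t)\leq S$ holds $\pi_p$-a.e. If $I$ is a bounded interval, then $\tau^{-1}(I)$ is an interval. By {\bf (H2)}, any two of its points $t_1<t_2$ satisfy $\int_{t_1}^{t_2}h_p\,dt\leq M_p|I|$. Hence $\pi_p\{\tau(t)\in I\}\leq M_p|I|$. Covering $B\cap[t_0,S]$ by intervals gives (a).

Call $s\in(t_0,\infty)$ {\it regular} if $b(s)<\infty$ and $s$ is a Lebesgue point of $1/(\rho+b)$ for every rational $\rho>0$. Almost every $s$ is regular. By (a), $\pi_p$-almost every $(\theta,t)$ has the following properties: $s\doteq\tau(t)$ is regular; $t>t_0$ is a Lebesgue point of $h_p$ with $0<h_p(t)<\infty$; and $\Psi^\varepsilon_p(\theta,t,h)$ equals the least cost of type $\theta$. Fix such a point. We may assume that $a(\theta)<\infty$, and we choose a rational $\rho>a(\theta)$.

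Let $t'<t$ be a continuity point of $\tau$. As in \eqref{contpt}, $\Psi^\varepsilon_p(\theta,t',h)\geq\Psi^\varepsilon_p(\theta,t,h)$. Since $\tau(t')\leq s$, it follows that
$$
g(\theta,s)-g\big(\theta,\tau(t')\big)~\leq~(1+\varepsilon\Gamma)(t-t')
$$
Put $\eta\doteq M_p^{-1}\int_{t'}^th_p>0$. By {\bf (H2)}, $\tau(t')\leq s-\eta$. So {\bf (H1)} gives
$$
{\eta\over t-t'}\cdot{1\over\eta}\int_{s-\eta}^s{du\over\rho+b(u)}~\leq~1+\varepsilon\Gamma
$$
As $t'\uparrow t$, the two factors tend to $h_p(t)/M_p$ and $1/(\rho+b(s))$. Letting $\rho\downarrow a(\theta)$ proves (b).
\end{proof}

\begin{lemma}\label{lemsignal}
The loading of Section \ref{secsignal} is uniquely defined for every $h\in L^1_+$. For every $1\leq r\leq\infty$ it satisfies {\bf (H3)}, and {\bf (H2)} with $M_p$ equal to the constant $M_e$ of the last link of $p$. Each $\tau_p(\cdot,h)$ is right-continuous.
\end{lemma}

\begin{proof}
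{\bf Part 1.} {\it The cumulative counts.} Suppose that the $V_{e,p}$ are continuous and nondecreasing. For $s\leq u\leq s'$ we have $C_e(u)-V_e(u)\leq R_e(s)+C_e(s')-C_e(s)$. Therefore
$$
0~\leq~R_e(s')-R_e(s)~\leq~C_e(s')-C_e(s)
$$
So $W_e$ is nondecreasing and $M_e$-Lipschitz, and $0\leq W_e\leq V_e$. In particular, a time $u\leq s$ as in \eqref{fifo} exists. The increments of $V_{e,p}$ lie between zero and those of $V_e$. Hence $W_{e,p}$ is well defined, nondecreasing and $M_e$-Lipschitz, with $W_{e,p}\leq V_{e,p}\leq U_{e,p}$.

Consider a second set of curves, marked by $n$. Comparing the two times $u$ given by \eqref{fifo}, we find
\begin{equation}\label{split}
\|W^n_{e,p}-W_{e,p}\|~\leq~\|V^n_{e,p}-V_{e,p}\|+\|V^n_e-V_e\|+\|W^n_e-W_e\|
\end{equation}
in the uniform norm on any interval $[t_0,s]$.

We now use the standard induction in steps of length $T=\min_eT_e$; see, for example, \cite{MW}. The entry counts up to time $t_0+jT$ determine all the $V_{e,p}$ up to time $t_0+(j+1)T$. These determine $C_e$, $R_e$, $W_{e,p}$, and hence the entry counts, up to that later time. So the loading exists and is unique.

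If $h^n\rightharpoonup h$, then $H^n_p\to H_p$ pointwise. The convergence is uniform, because these functions are monotone and the limit is continuous. The same induction, together with \eqref{split}, shows that all counts and all the functions $C^n_e$ and $\ell^n_e$ converge locally uniformly.

\medskip
\noindent{\bf Part 2.} {\it Proof of} {\bf (H2)}. The function $\ell_e$ is continuous and nondecreasing, and $\ell_e\geq C_e$. Thus $\tau_e$ is nondecreasing and $\tau_e(t)\geq u\doteq t+T_e$. For every finite $s\in[u,\tau_e(t)]$ we have $C_e(s)\leq\ell_e(u)$, with equality at $s=\tau_e(t)$. For all such $s$,
$$
C_e(s)-V_e(s)~\leq~\ell_e(u)-V_e(u)~=~R_e(u)
$$
It follows that $R_e(s)=R_e(u)$. Hence $W_e(s)=C_e(s)-R_e(u)\leq V_e(u)$, again with equality at $s=\tau_e(t)$. By \eqref{fifo}, $W_{e,p}(\tau_e(t))=U_{e,p}(t)$ if $\tau_e(t)<\infty$, while $W_{e,p}\leq U_{e,p}(t)$ everywhere if $\tau_e(t)=\infty$.

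Let $A_p$ be the exit count of $p$ from its last link. Note that $A_p\leq W_{e,p}$ for each link $e$ of $p$. Composing along $p$, we obtain
\begin{equation}\label{count}
A_p\big(\tau_p(t,h)\big)=H_p(t)\quad\hbox{if }\tau_p(t,h)<\infty,\qquad\qquad A_p(s)\leq H_p(t)\quad\forall s<\tau_p(t,h)
\end{equation}
Since $\tau_p(\cdot,h)$ is nondecreasing and $A_p$ is $M_p$-Lipschitz, {\bf (H2)} follows.

\medskip
\noindent{\bf Part 3.} {\it Proof of} {\bf (H3)}(i). Let $h^n\rightharpoonup h$. We claim that $\limsup_nt_n\leq t$ implies $\limsup_n\tau^n_e(t_n)\leq\tau_e(t)$. We may assume that $\tau_e(t)<\infty$. Take $s>\tau_e(t)$. Then $C_e(s)>\ell_e(t+T_e)$, and by continuity $C_e(s)>\ell_e(t'+T_e)$ for some $t'>t$. For large $n$ we have $t_n\leq t'$ and
$$
C^n_e(s)~>~\ell^n_e(t'+T_e)~\geq~\ell^n_e(t_n+T_e)
$$
So $\tau^n_e(t_n)\leq s$, which proves the claim. Applying it link by link gives {\bf (H3)}(i) at every $t$. Taking $h^n=h$ and $t_n\downarrow t$ gives right-continuity.

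\medskip
\noindent{\bf Part 4.} {\it Proof of} {\bf (H3)}(ii). Suppose that $s\doteq\liminf_n\tau_p(t,h^n)<\tau_p(t,h)$. Apply the first relation of \eqref{count} to $h^n$ and pass to the limit along a subsequence. This gives $A_p(s)=H_p(t)$. By the second relation and monotonicity, $A_p$ equals $H_p(t)$ on the whole interval $[s,\tau_p(t,h))$.

Thus $H_p(t)$ belongs to the set $Y$ of values that $A_p$ takes on a nondegenerate interval. The set $Y$ is countable, and $h_p=0$ a.e. on each level set of $H_p$. Hence $h_p=0$ a.e. on $H_p^{-1}(Y)$, which proves {\bf (H3)}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bernstein and Smith(1994)]{BS} Bernstein, D., Smith, T.E., 1994. Equilibria for networks with lower semicontinuous costs: with an application to congestion pricing. Transportation Science 28, 221--235.

\bibitem[Bressan and Han(2011)]{BH2011} Bressan, A., Han, K., 2011. Optima and equilibria for a model of traffic flow. SIAM Journal on Mathematical Analysis 43, 2384--2417.

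\bibitem[Bressan and Han(2013)]{BH2013} Bressan, A., Han, K., 2013. Existence of optima and equilibria for traffic flow on networks. Networks and Heterogeneous Media 8, 627--648.

\bibitem[Cominetti et al.(2015)]{CCL} Cominetti, R., Correa, J., Larr\'e, O., 2015. Dynamic equilibria in fluid queueing networks. Operations Research 63, 21--34.

\bibitem[Fan(1972)]{Fan} Fan, K., 1972. A minimax inequality and applications. In: Shisha, O. (Ed.), Inequalities III. Academic Press, 103--113.

\bibitem[Friesz et al.(1993)]{Friesz1993} Friesz, T.L., Bernstein, D., Smith, T.E., Tobin, R.L., Wie, B.W., 1993. A variational inequality formulation of the dynamic network user equilibrium problem. Operations Research 41, 179--191.

\bibitem[Graf and Harks(2022)]{GH} Graf, L., Harks, T., 2022. Side-constrained dynamic traffic equilibria. arXiv:2211.03194.

\bibitem[Han et al.(2013a)]{HFY} Han, K., Friesz, T.L., Yao, T., 2013a. An infinite-dimensional variational inequality formulation and existence result for dynamic user equilibrium with elastic demands. arXiv:1305.1276.

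\bibitem[Han et al.(2013b)]{existence} Han, K., Friesz, T.L., Yao, T., 2013b. Existence of simultaneous route and departure choice dynamic user equilibrium. Transportation Research Part B 53, 17--30.

\bibitem[Han et al.(2014)]{HGPFY} Han, K., Gayah, V., Piccoli, B., Friesz, T.L., Yao, T., 2014. On the continuum approximation of the on-and-off signal control on dynamic traffic networks. Transportation Research Part B 61, 73--97.

\bibitem[Han et al.(2015a)]{HFSL} Han, K., Friesz, T.L., Szeto, W.Y., Liu, H., 2015a. Elastic demand dynamic network user equilibrium: formulation, existence and computation. Transportation Research Part B 81, 183--209.

\bibitem[Han et al.(2015b)]{HSF} Han, K., Szeto, W.Y., Friesz, T.L., 2015b. Formulation, existence, and computation of boundedly rational dynamic user equilibrium with fixed or endogenous user tolerance. Transportation Research Part B 79, 16--49.

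\bibitem[Lin and Sternfeld(1985)]{LS} Lin, P.K., Sternfeld, Y., 1985. Convex sets with the Lipschitz fixed point property are compact. Proceedings of the American Mathematical Society 93, 633--639.

\bibitem[Mas-Colell(1984)]{MasColell} Mas-Colell, A., 1984. On a theorem of Schmeidler. Journal of Mathematical Economics 13, 201--206.

\bibitem[Meunier and Wagner(2010)]{MW} Meunier, F., Wagner, N., 2010. Equilibrium results for dynamic congestion games. Transportation Science 44, 524--536. Preliminary version: arXiv:0810.2486.

\bibitem[Vickrey(1969)]{Vickrey} Vickrey, W.S., 1969. Congestion theory and transport investment. American Economic Review 59, 251--260.

\bibitem[Zhu and Marcotte(2000)]{ZM} Zhu, D., Marcotte, P., 2000. On the existence of solutions to the dynamic user equilibrium problem. Transportation Science 34, 402--414.

\end{thebibliography}

\end{document}
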